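# Asymptotic Capacity of Gaussian Diamond Networks with an Orthogonal Broadcast Channel and Many Relays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source is connected by bit-pipes of capacities $C_1,\dots,C_K$ to $K$ relays, which reach a sink over a Gaussian multiple access channel with powers $P_1,\dots,P_K$. The capacity is shown to be at most the positive root $R^*$ of $2\sinh R=\sum_k\sqrt{P_k(1-e^{-2\min(C_k,R)})}$. A scheme in which overlapping groups of relays share correlated codewords attains $R^*$ up to the error of a subset-sum rounding problem. The gap vanishes if the bit-pipe capacities are bounded away from zero and the strongest relay's share of the total amplitude, multiplied by $1+\log(1+\mathrm{SNR})$, tends to zero. For equal bit-pipes, independent uniform gains and fixed SNR, the gap is exponentially small in $K$ with high probability. It is zero for explicit families of networks, including new symmetric networks for every $K\ge3$. For symmetric networks with bit-pipe capacity $C$, the capacity is determined to within $1/(4KC+2)$ nats at every power.

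## I. Introduction

In a diamond network [1], a source reaches a sink through one layer of relays. We consider the version in which the first hop consists of separate bit-pipes and the second hop is a Gaussian multiple access channel (MAC). This is also the downlink of a cloud radio access network with one receiver. The relays can beamform only to the extent that their signals are correlated, and correlation costs redundancy on the bit-pipes.

Traskov and Kramer [2] created this correlation with Marton's coding. For two relays, Kang, Liu and Chong [3] and Saeedi Bidokhti and Kramer [4] added a common message and adapted Ozarow's converse for multiple descriptions [5]. The bounds of [4] give the capacity of the symmetric network for all bit-pipe capacities up to a threshold. For symmetric networks with $K$ relays, [6] finds the capacity on two intervals below the corresponding threshold. Related bounds appear in [7], [8]. The general approximation results of [9]–[11] have additive gaps that grow with the network.

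The threshold is where Ozarow's technique stops, because that technique needs a degraded output given which the inputs are independent. We know of no symmetric network strictly between the threshold and full cooperation whose capacity had been determined. When $K$ grows at a fixed beamforming signal-to-noise ratio (SNR), the threshold tends to zero, and this range becomes the whole problem.

We show that the capacity of large networks with no dominant relay approaches the positive solution $R^*$ of
$$2\sinh R=\sum_{k=1}^K\sqrt{P_k\left(1-e^{-2\min(C_k,R)}\right)}.\tag{1}$$
It suffices, for example, that the $C_k$ are bounded away from zero, that the ratios of the powers are bounded, and that the SNR is subexponential in $K$. We do not determine the exact capacity of every finite network. In particular, the two-relay range left open in [4] is not closed here.

Section II describes the model. Section III gives the coding scheme. Section IV proves that $R^*$ bounds the capacity of every network, by transporting the channel output to a Gaussian sequence. Section V compares the two bounds for arbitrary powers and bit-pipes. Section VI treats symmetric networks, where we find the exact capacity at $K-2$ points inside the open range and bound the gap everywhere else.

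## II. Preliminaries

### A. Notation

Logarithms are natural, and $x^+=\max(x,0)$. We write $\mathcal K=\{1,\dots,K\}$ and $w(\mathcal T)=\sum_{k\in\mathcal T}w_k$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$. The total correlation of $U_{\mathcal A}=(U_\ell:\ell\in\mathcal A)$ is
$$I(U_{\mathcal A})=\sum_{\ell\in\mathcal A}h(U_\ell)-h(U_{\mathcal A}).$$

### B. Model

The message $W$ is uniform on $\lceil e^{nR}\rceil$ values. Relay $k$ receives a function $V_k$ of $W$ with $H(V_k)\le nC_k$. It sends a function $X_k^n$ of $V_k$ with $\mathbb E\|X_k^n\|^2\le nP_k$. All $C_k$ and $P_k$ are positive, and channel gains are absorbed into the powers. The sink observes
$$Y_t=\sum_{k=1}^K X_{kt}+Z_t,\qquad t=1,\dots,n,\tag{2}$$
where the $Z_t$ are independent $\mathcal N(0,1)$ variables. The capacity $C^\diamond$ is the supremum of the rates at which $W$ can be decoded with vanishing error probability. The network is *symmetric* if $C_k=C$ and $P_k=P$ for all $k$.

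We often compare rates through SNRs, and put $S^\diamond=e^{2C^\diamond}-1$. If $R=\frac12\log(1+S)$ and $S^\diamond\ge\lambda S$ with $0<\lambda\le1$, then
$$C^\diamond\ge R-\tfrac12\log\tfrac1\lambda\qquad\text{and}\qquad C^\diamond\ge\lambda R.\tag{3}$$

## III. Lower Bound

The scheme assigns one codebook to each of several overlapping groups of relays. A random set describes the groups and their relative importance.

**Theorem 1.** *Let $\mathcal T$ be a random non-empty subset of $\mathcal K$, and let $f_k=\Pr(k\in\mathcal T)$. Let $\alpha_k=\alpha_k(\mathcal T)$ be real coefficients with $\sum_k\alpha_k=1$ and $\alpha_k=0$ for $k\notin\mathcal T$. Let $\sigma\ge0$ and $S>0$. Then $C^\diamond\ge\frac12\log(1+S)$ if, for all $k$,*
$$C_k\ge\frac12\log(1+f_k\sigma)+\frac{f_k}2\log\frac{1+S}{1+\sigma},\tag{4}$$
$$P_k\ge\frac{S}{1+\sigma}\left(\sigma(\mathbb E\alpha_k)^2+\mathbb E\alpha_k^2\right).\tag{5}$$

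**Remark 1.** If $\mathcal T$ is always a singleton, the scheme is Marton's coding as in [2], [6]. If $\sigma=0$, it is message splitting with beamforming. Codewords shared by subsets of terminals also appear in [12], [13]. The essential point here is that a relay pays only for the *joint* entropy of its codeword indices. Because the codewords are correlated, this is less than the sum of the rates of its codebooks.

*Proof of Theorem 1.*

*a) Auxiliary random variables.* Let $\mathcal T$ take the values $\mathcal T_1,\dots,\mathcal T_L$ with probabilities $p_\ell>0$. With $N_0,\dots,N_L,Z$ independent and standard Gaussian, set
$$U_\ell=p_\ell\sqrt\sigma\,N_0+\sqrt{p_\ell}\,N_\ell,\qquad X_k=\sqrt{\frac S{1+\sigma}}\sum_\ell\alpha_k(\mathcal T_\ell)U_\ell,\qquad Y=\sum_kX_k+Z.\tag{6}$$
Then $\mathbb EX_k^2$ equals the right side of (5), and $\operatorname{Var}Y=1+S$. The input $X_k$ depends only on the $U_\ell$ with $\ell\in\mathcal A_k=\{\ell:k\in\mathcal T_\ell\}$, and $p(\mathcal A_k)=f_k$.

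Let $\mathcal A\subseteq\{1,\dots,L\}$ and $f=p(\mathcal A)$. The covariance matrix of $U_{\mathcal A}$ has determinant $(1+f\sigma)\prod_{\ell\in\mathcal A}p_\ell$. Hence
$$I(U_{\mathcal A})=\sum_{\ell\in\mathcal A}\tfrac12\log(1+p_\ell\sigma)-\tfrac12\log(1+f\sigma).\tag{7}$$
Since $\operatorname{Var}(N_0|U_{\mathcal A})=1/(1+f\sigma)$, we also have
$$\operatorname{Var}(Y|U_{\mathcal A})=1+\frac{S(1-f)}{1+f\sigma}=\frac{f(1+\sigma)+(1-f)(1+S)}{1+f\sigma}.$$
The last numerator is at least $(1+\sigma)^f(1+S)^{1-f}$. Therefore
$$I(U_{\mathcal A};Y)\le\psi(f):=\frac12\log(1+f\sigma)+\frac f2\log\frac{1+S}{1+\sigma}.\tag{8}$$
Choose the codebook rates $r_\ell=\psi(p_\ell)\ge0$. By (7) and (8),
$$\sum_{\ell\in\mathcal A}r_\ell-I(U_{\mathcal A})=\psi(p(\mathcal A))\ge I(U_{\mathcal A};Y)\qquad\text{for every }\mathcal A.\tag{9}$$

*b) Inner codebooks.* Codebook $\ell$ contains $M_\ell=\lceil e^{nr_\ell}\rceil$ words of length $n$. Draw independent uniform indices $J=(J_1,\dots,J_L)$. Generate the $L$ words at these positions, together with $Y^n$, as $n$ independent copies of $(U_1,\dots,U_L,Y)$. Generate every other word independently, with i.i.d. entries from the marginal of its $U_\ell$.

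Let $\mathbf B$ be the collection of codebooks. Let $Q$ be the law that $\mathbf B$ would have if all its words were generated independently from the marginals. The following soft-covering estimate, in the style of [14], [15], is proved in Appendix A.

**Lemma 1.** *Under (9), $D_n:=D(P_{\mathbf BY^n}\|Q\times P_{Y^n})=O(\sqrt n)$.*

We have $I(\mathbf B;Y^n)\le D_n$ and $I(J,\mathbf B;Y^n)=\frac n2\log(1+S)$. Thus
$$I(J;Y^n|\mathbf B)\ge\tfrac n2\log(1+S)-D_n.\tag{10}$$
Given $J_{\mathcal A}$, the codebooks $\mathbf B_{\mathcal A}$ have divergence exactly $nI(U_{\mathcal A})$ from their law under $Q$. Unconditionally, their divergence is at most $D_n$. The difference of these two divergences is $I(J_{\mathcal A};\mathbf B_{\mathcal A})$. Taking $\mathcal A=\mathcal A_k$ and using (9), we obtain
$$H(J_{\mathcal A_k}|\mathbf B)\le\sum_{\ell\in\mathcal A_k}\log M_\ell-nI(U_{\mathcal A_k})+D_n=n\psi(f_k)+O(\sqrt n).\tag{11}$$

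*c) Outer code.* Fix a realization $\mathbf b$ of the codebooks. If relay $k$ knows $J_{\mathcal A_k}$, it can form $X_k^n$ by (6). This turns $n$ uses of the MAC into one use of a memoryless channel with finite input $J$.

On this channel, use a constant-composition code of length $N$ whose type tends to $P_{J|\mathbf B=\mathbf b}$. Such codes achieve every rate below $I(J;Y^n|\mathbf B=\mathbf b)$ [16]. The sequence of indices needed by relay $k$ lies in a single type class, so it can be described with $N(H(J_{\mathcal A_k}|\mathbf B=\mathbf b)+o(1))$ nats. The energy of relay $k$ per inner block tends to $\mathbb E[\|X_k^n\|^2|\mathbf B=\mathbf b]$.

By Carathéodory's theorem, time-sharing among finitely many realizations reproduces the averages over $\mathbf B$ of these $2K+1$ quantities. By (4), (5), (10) and (11), we achieve the rate $\frac12\log(1+S)-o(1)$ with bit-pipe rates $C_k+o(1)$ and powers $P_k+o(1)$. A vanishing fraction of idle time removes the excess. ∎

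## IV. An Upper Bound

**Theorem 2.** *If $R$ is achievable, then there are $\beta_1,\dots,\beta_K\ge0$ such that*
$$2\sinh R\le\sum_k\sqrt{P_k\beta_k},\tag{12}$$
$$\beta_k\le1-e^{-2\min(C_k,R)}\quad\text{for all }k,\tag{13}$$
*and, for every $\tau\in[0,1]$,*
$$\sum_kC_k\ge\frac12\log\left(1+(1-\tau)(e^{2R}-1)\right)-\frac12\sum_k\log(1-\tau\beta_k).\tag{14}$$

Both sides of (1) vanish at $R=0$. The left side is strictly convex and unbounded. The right side is concave and bounded, with infinite slope at zero. So (1) has a unique positive solution $R^*$, and (12)–(13) give the following.

**Corollary 1.** *Every network satisfies $C^\diamond\le R^*$.*

The main step of the proof is a lower bound on the correlation between the noiseless received signal and a Gaussian version of the output.

**Lemma 2.** *For any code, let $\bar X^n=\sum_kX_k^n$ and $r=\frac1nI(W;Y^n)$. There is a one-to-one function $G^n$ of $Y^n$, with independent $\mathcal N(0,1)$ entries, such that*
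$$\mathbb E\langle\bar X^n,G^n\rangle\ge2n\sinh r.\tag{15}$$

**Remark 2.** The function is Rosenblatt's transform [17]. Combining it with Gaussian integration by parts is the method behind Talagrand's transportation inequality [18]. See [19] for a relay converse based on transport. The additional step here is to remove the contribution of the noise, which uses a contraction property of the transform. Inequality (14) is Ozarow's argument [3]–[6], applied to $G^n$ in place of $Y^n$.

*Proof of Lemma 2.* Given $Y^{t-1}$, the distribution function of $Y_t$ is a finite mixture
$$F_t(y)=\sum_w\Pr(W=w|Y^{t-1})\,\Phi(y-\bar x_t(w)).$$
Put $g_t=\Phi^{-1}\circ F_t$ and $G_t=g_t(Y_t)$. Then $G_t$ is standard Gaussian given $Y^{t-1}$. The function $g_t$ is smooth and strictly increasing, and $|g_t(y)-y|\le\max_w|\bar x_t(w)|$.

The function $\varphi\circ\Phi^{-1}$ is concave, because its derivative is $-\Phi^{-1}$. Jensen's inequality gives $F_t'(y)\le\varphi(g_t(y))$, and so
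$$0<g_t'(y)=\frac{F_t'(y)}{\varphi(g_t(y))}\le1.$$
Let $\xi_t=-\log g_t'(Y_t)\ge0$. Then $\mathbb E\xi_t=h(Y_t|Y^{t-1})-\frac12\log(2\pi e)$, so that $\sum_t\mathbb E\xi_t=nr$.

Integrating by parts in $G_t$, with $Y^{t-1}$ fixed, gives
$$\mathbb E[Y_tG_t]=\mathbb E\left[(g_t^{-1})'(G_t)\right]=\mathbb Ee^{\xi_t}.$$
Integrating by parts in $Z_t$, with $(W,Y^{t-1})$ fixed, gives
$$\mathbb E[Z_tG_t]=\mathbb E\left[g_t'(\bar X_t+Z_t)\right]=\mathbb Ee^{-\xi_t}.$$
The boundary terms vanish because $g_t$ and $g_t^{-1}$ grow linearly. Subtracting, we get $\mathbb E[\bar X_tG_t]=2\,\mathbb E\sinh\xi_t$. Since $\sinh$ is convex on $[0,\infty)$, (15) follows. ∎

*Proof of Theorem 2.* Define $n\beta_k=\mathbb E\|\mathbb E[G^n|V_k]\|^2$. Since $X_k^n$ is a function of $V_k$, the Cauchy–Schwarz inequality gives $\mathbb E\langle X_k^n,G^n\rangle\le n\sqrt{P_k\beta_k}$. With (15), this is (12) with $r$ in place of $R$. The maximum entropy bound on $h(G^n|V_k)$ gives
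$$-\tfrac n2\log(1-\beta_k)\le I(V_k;G^n)\le n\min(C_k,r),$$
which is (13) with $r$ in place of $R$.

Next let $\tilde G^n=\sqrt\tau\,G^n+\sqrt{1-\tau}\,\tilde Z^n$, where $\tilde Z^n$ is standard Gaussian and independent of everything else. Let $V=(V_1,\dots,V_K)$. We have $H(V)\ge I(V;G^n)=nr$, so
$$n\sum_kC_k\ge\sum_kI(V_k;\tilde G^n)+H(V|\tilde G^n)\ge-\frac n2\sum_k\log(1-\tau\beta_k)+nr-I(V;\tilde G^n).$$
The conditional entropy power inequality [20, Ch. 2] gives
$$e^{2h(\tilde G^n|V)/n}\ge2\pi e\,(\tau e^{-2r}+1-\tau).$$
Hence $I(V;\tilde G^n)\le-\frac n2\log(\tau e^{-2r}+1-\tau)$, and (14) holds with $r$ in place of $R$.

For a sequence of reliable codes, $r\to R$ by Fano's inequality. Passing to a subsequence along which the $\beta_k$ converge completes the proof. ∎

## V. Networks with Many Relays

Let $S^*=e^{2R^*}-1$, and define
$$s_k=e^{2\min(C_k,R^*)}-1,\qquad q_k=\frac{\sqrt{P_ks_k/(1+s_k)}}{2\sinh R^*},\qquad f_k^*=\frac{s_k}{S^*},\qquad w_k=\frac{q_k}{f_k^*}.\tag{16}$$
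Thus $q_k$ is the share of relay $k$ in the sum (1). We have $0<f_k^*\le1$ and $\sum_kw_kf_k^*=\sum_kq_k=1$. Since $4\sinh^2R^*=(S^*)^2/(1+S^*)$, we can also write
$$P_k=\frac{(S^*)^2}{1+S^*}\,q_k^2\left(1+\frac1{s_k}\right).\tag{17}$$

Define the *rounding error* $\delta\in[0,1]$ as the smallest number for which some random set $\mathcal T\subseteq\mathcal K$ satisfies
$$\Pr(k\in\mathcal T)\le f_k^*\ \text{ for all }k,\qquad w(\mathcal T)\ge1-\delta\ \text{ with probability one}.\tag{18}$$
It measures how well the relays can be arranged into groups of total weight one.

**Theorem 3.** *Every network satisfies*
$$(1-\delta)^2S^*\le S^\diamond\le S^*.\tag{19}$$
*Moreover, $\delta\le\max_kw_k$. If $\delta=0$, then $C^\diamond=R^*$.*

We use a standard rounding fact.

**Lemma 3.** *For $y\in[0,1]^K$ and positive weights $w_k$, there is a random set $\mathcal T$ with $\Pr(k\in\mathcal T)=y_k$ and $|w(\mathcal T)-\sum_kw_ky_k|\le\max_kw_k$.*

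*Proof.* Write $y$ as the mean of a random vertex of the polytope $\{z\in[0,1]^K:\sum_kw_kz_k=\sum_kw_ky_k\}$. Each vertex has at most one fractional coordinate. Round that coordinate randomly to $0$ or $1$, preserving its mean. ∎

*Proof of Theorem 3.* The upper bound is Corollary 1, and the bound on $\delta$ follows from Lemma 3. We prove the lower bound in a slightly more general form, which is needed again in Appendix B.

Let $\sigma>0$, $0<x_k\le\sigma$ and $0\le d<1$. Suppose that a random set satisfies
$$\Pr(k\in\mathcal T)\le\frac{x_k}\sigma,\qquad\sum_{k\in\mathcal T}\frac{\sigma q_k}{x_k}\ge1-d.\tag{20}$$
Choose $\alpha_k$ proportional to $q_k/x_k$ on $\mathcal T$. Then $0\le\alpha_k\le\sigma q_k/((1-d)x_k)$, and so
$$\mathbb E\alpha_k\le\frac{q_k}{1-d},\qquad\mathbb E\alpha_k^2\le\frac{\sigma q_k^2}{(1-d)^2x_k}.$$
By Theorem 1, $S^\diamond\ge S$ whenever, for all $k$,
$$C_k\ge\frac12\log(1+x_k)+\frac{x_k}{2\sigma}\left(\log\frac{1+S}{1+\sigma}\right)^+,\qquad P_k\ge\frac S{(1-d)^2}\,\frac\sigma{1+\sigma}\,q_k^2\left(1+\frac1{x_k}\right).\tag{21}$$

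If $\delta=1$ there is nothing to prove. Otherwise take $\sigma=S^*$, $x_k=s_k$, $d=\delta$ and $S=(1-\delta)^2S^*$. Then (20) is (18), and (21) follows from (16) and (17). ∎

**Corollary 2.** *Let $j\in\{1,\dots,K\}$, and let $0<s_k\le S$ satisfy $\sum_ks_k=jS$. The network with*
$$C_k=\tfrac12\log(1+s_k),\qquad P_k=\frac{s_k(1+s_k)}{j^2(1+S)}\tag{22}$$
*has capacity $\frac12\log(1+S)$.*

*Proof.* Substitution in (1) and (16) gives $S^*=S$ and $w_k=1/j$. All vertices of $\{z\in[0,1]^K:\sum_kz_k=j\}$ are integral, so $\delta=0$. ∎

The weights $w_k$ can be large at high SNR. One then chooses $\sigma<S$ in Theorem 1. This gives the next result, which is proved in Appendix B.

**Theorem 4.** *Let $c=\min_kC_k$, $S_{\max}=(\sum_k\sqrt{P_k})^2$ and $\mu=\max_k\sqrt{P_k/S_{\max}}$. Then*
$$S^\diamond\ge(1-3\epsilon)S^*,\qquad\text{where}\quad\epsilon^2=\frac{\mu\,(1+\log(1+S_{\max}))}{1-e^{-2c}}.\tag{23}$$
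*In particular, $R^*-C^\diamond\to0$ and $C^\diamond/R^*\to1$ along every sequence of networks with $\epsilon\to0$.*

**Remark 3.** Suppose that $c$ is bounded away from zero and the ratios of the powers are bounded. Then $\mu=O(1/K)$, and the conclusion holds whenever $\log(1+S_{\max})=o(K)$. This includes fixed power per relay, fixed total power, and fixed beamforming SNR.

If the gains are generic, their subset sums are very dense, and the rounding error is far smaller than $\max_kw_k$. Appendix C proves the following.

**Theorem 5.** *Fix $\gamma>0$ and $0<C<\frac12\log(1+\gamma^2)$. Let $C_k=C$ and $\sqrt{P_k}=2\gamma a_k/K$, where the $a_k$ are independent, uniform on $[0,1]$, and known to all terminals. There is a constant $b>0$ such that, with probability tending to one as $K\to\infty$,*
$$0\le R^*-C^\diamond\le e^{-bK}.$$

## VI. Symmetric Networks

For real $\nu\in[1,K]$, define $S_\nu>0$ and $C^{(\nu)}$ by
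$$\frac{S_\nu(S_\nu+K/\nu)}{1+S_\nu}=K^2P,\qquad C^{(\nu)}=\frac12\log\left(1+\frac{\nu S_\nu}K\right).\tag{24}$$
Both increase continuously with $\nu$. At $C=C^{(\nu)}$, substitution in (1) and (16) gives $S^*=S_\nu$, $f_k^*=\nu/K$ and $w_k=1/\nu$. So $\nu$ is the number of relays that should share each codeword.

The value $C^{(1)}$ is the threshold of [4], [6]. The value $C^{(K)}=\frac12\log(1+K^2P)$ is where full cooperation becomes possible. The following theorem is proved in Appendix D.

**Theorem 6.** *Consider a symmetric network.*

*(a) If $KC\le\frac12\log(1+KP)$, then $C^\diamond=KC$. For all other $C\le C^{(1)}$, we have $C^\diamond=\frac12\log(1+S)$, where $S$ and $\sigma\in[0,S_1]$ solve*
$$S=K^2P\,\frac{1+\sigma}{K+\sigma},\qquad C=\frac12\log\left(1+\frac\sigma K\right)+\frac1{2K}\log\frac{1+S}{1+\sigma}.\tag{25}$$

*(b) If $C=C^{(j)}$ for an integer $j$, then $C^\diamond=R^*=\frac12\log(1+S_j)$. If $C\ge C^{(K)}$, then $C^\diamond=R^*=\frac12\log(1+K^2P)$.*

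*(c) If $C^{(j)}<C<C^{(j+1)}$ for an integer $j$, then*
$$0\le R^*-C^\diamond<\frac1{2K(e^{2C}-1)+2j}\le\frac1{4KC+2}.\tag{26}$$

**Remark 4.** The rate in (a) is that of Marton's coding. Its optimality is proved in [4] for $K=2$, and in [6] on two subintervals for general $K$. Part (a) is included so that the theorem covers all parameters.

**Remark 5.** Part (b) gives $K-2$ exact capacities strictly between the threshold and full cooperation. For example, three relays with $P=3/8$ and $C=\frac12\log3$ have capacity exactly one bit. It is achieved with one codebook for each pair of relays. Marton's coding as in [6] achieves about $0.971$ bit.

**Remark 6.** Fix $K^2P=\gamma^2$ and $0<C\le\frac12\log(1+\gamma^2)$, and let $K\to\infty$. Then $C^{(1)}\to0$ and
$$C^\diamond=\sinh^{-1}(A/2)-O(1/K),\qquad A=\gamma\sqrt{1-e^{-2C}}.$$
The lower bound of [6] tends to $\frac12\log(1+A^2)$. The two rates are close for large $A$, but their ratio is unbounded as $A\to0$. For $A=1/2$ they are about $0.247$ and $0.112$ nats.

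## VII. Conclusion

The root of (1) bounds the capacity of every Gaussian diamond network with an orthogonal broadcast channel. Correlated codewords shared by overlapping groups of relays attain it up to a rounding error. This gives the limiting capacity of large networks under the condition of Theorem 4, and the exact capacity whenever the rounding error is zero. For symmetric networks, the remaining gap is at most $1/(4KC+2)$ nats at every power.

## Appendix A: Proof of Lemma 1

For $\mathcal A\subseteq\mathcal L=\{1,\dots,L\}$, define
$$\Lambda_{\mathcal A}(u_{\mathcal A}^n,y^n)=\prod_{t=1}^n\frac{p(u_{\mathcal A,t}|y_t)}{\prod_{\ell\in\mathcal A}p(u_{\ell t})},\qquad\Lambda_\emptyset=1.$$
Let $U^n(j)$ be the words selected by an index tuple $j$. Given $J=j$, the density of $(\mathbf B,Y^n)$ with respect to $Q\times P_{Y^n}$ is $\Lambda_{\mathcal L}(U^n(j),Y^n)$. Therefore
$$D_n=\mathbb E\log\left(\frac1{\prod_\ell M_\ell}\sum_j\Lambda_{\mathcal L}(U^n(j),Y^n)\right).$$

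Condition on $(J,U^n(J),Y^n)$. If $j$ agrees with $J$ exactly on $\mathcal A$, the conditional mean of its term is $\Lambda_{\mathcal A}=\Lambda_{\mathcal A}(U_{\mathcal A}^n(J),Y^n)$. There are at most $\prod_{\ell\notin\mathcal A}M_\ell$ such tuples. By Jensen's inequality,
$$D_n\le\mathbb E\log\sum_{\mathcal A}\Lambda_{\mathcal A}e^{-nr(\mathcal A)}\le L\log2+\sum_{\mathcal A}\mathbb E\left(\log\Lambda_{\mathcal A}-nr(\mathcal A)\right)^+.$$
Each $\log\Lambda_{\mathcal A}$ is a sum of $n$ i.i.d. terms of finite variance. Their mean is $I(U_{\mathcal A})+I(U_{\mathcal A};Y)$, which is at most $r(\mathcal A)$ by (9). Each expectation in the last sum is thus $O(\sqrt n)$. ∎

## Appendix B: Proof of Theorem 4

We may assume $\epsilon<1/3$. If $R^*\le c$, then every $f_k^*$ equals one, and $\mathcal T=\mathcal K$ gives $\delta=0$.

Otherwise $s_k/(1+s_k)\ge1-e^{-2c}$ for all $k$, and (1) and (16) give
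$$q_k\left(1+\frac1{s_k}\right)\le\eta:=\frac\mu{1-e^{-2c}}.$$
Replacing $\min(C_k,R^*)$ by $R^*$ in (1) shows that $S^*\le S_{\max}$. Put $\sigma=\epsilon/\eta$. Then
$$\epsilon\sigma=1+\log(1+S_{\max})\ge1+2R^*.\tag{27}$$

If $\sigma\ge S^*$, then $w_k=S^*q_k/s_k\le\sigma\eta=\epsilon$. Theorem 3 gives $S^\diamond\ge(1-\epsilon)^2S^*$, which implies (23).

If $\sigma<S^*$, define $x_k$ by
$$1+\frac1{x_k}=(1+\epsilon)\left(1+\frac1{s_k}\right).$$
Then $x_k<1/\epsilon\le\sigma$, and the weights $\sigma q_k/x_k$ are at most $d:=\epsilon(1+\epsilon)$. Lemma 3, with $y_k=x_k/\sigma$, provides a random set satisfying (20). We verify (21) for $S=(1-3\epsilon)S^*$.

The definition of $x_k$ is equivalent to $(1+x_k)/(1+s_k)=1-\epsilon x_k$. With (27), this gives
$$C_k-\tfrac12\log(1+x_k)\ge-\tfrac12\log(1-\epsilon x_k)\ge\frac{\epsilon x_k}2\ge\frac{x_kR^*}\sigma,$$
so the first condition holds. The second follows from (17), from $\sigma/(1+\sigma)\le S^*/(1+S^*)$, and from
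$$(1-3\epsilon)(1+\epsilon)\le(1-\epsilon-\epsilon^2)^2.$$
This proves (23). The limits follow from (3) and Corollary 1. ∎

## Appendix C: Proof of Theorem 5

We use a theorem of Lueker [21]: there is a constant $c_0>0$ such that, for $m$ independent numbers uniform on $[-1,1]$, with probability tending to one as $m\to\infty$, every point of $[-\frac12,\frac12]$ is within $e^{-c_0m}$ of a subset sum. All statements below about the $a_k$ hold with probability tending to one.

Since $\sum_k\sqrt{P_k}\to\gamma$, the root $R^*$ converges to $\sinh^{-1}(\frac\gamma2\sqrt{1-e^{-2C}})$, which exceeds $C$. Hence the common value $f$ of the $f_k^*$ lies in $[\zeta,1-\zeta]$ for a fixed $\zeta>0$. The weights are $w_k=a_k/(f\,a(\mathcal K))$.

*a) Dense subset sums.* Split $\mathcal K$ into $B=\lceil1/\zeta\rceil+1$ blocks of nearly equal size. Each block $\mathcal G$ has $a(\mathcal G)\ge K/(3B)$. Put $m=\lfloor\zeta K/(4B)\rfloor$ and $\epsilon'=e^{-c_0m}$.

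Attach independent random signs to the first $m$ gains in a block. The subset sums of the signed gains are a translate of those of the unsigned gains. By Lueker's theorem, the latter approximate to within $\epsilon'$ every point of a unit interval with center in $[0,m]$. Adding the other gains of the block one at a time moves this interval by at most one per step. So the subset sums of $\mathcal G$ approximate every point of $[m,a(\mathcal G)-m]$ to within $\epsilon'$. For large $K$, it follows that
$$|t-f\,a(\mathcal G)|\le1\quad\Longrightarrow\quad\text{some subset of }\mathcal G\text{ has its sum in }[t-2\epsilon',t].\tag{28}$$

*b) Inclusion probabilities.* Call $\mathcal T$ *good* if $a(\mathcal T)\ge f\,a(\mathcal K)-2\epsilon'$. We claim that some random good set has all inclusion probabilities at most $f$. By the separating hyperplane theorem, it suffices to find, for each vector $v\ge0$, a random good set with $\mathbb E\,v(\mathcal T)\le f\,v(\mathcal K)$.

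For each block, define
$$\mathcal P_{\mathcal G}=\Big\{y\in[0,1]^{\mathcal G}:\sum_{k\in\mathcal G}a_ky_k=f\,a(\mathcal G)\Big\},\qquad\Gamma_{\mathcal G}=\max_{y\in\mathcal P_{\mathcal G}}\sum_{k\in\mathcal G}v_k(f-y_k)\ge0.$$
If $y\in\mathcal P_{\mathcal G}$, then the vector with entries $f-\zeta(y_k-f)$ also lies in $\mathcal P_{\mathcal G}$. Hence
$$\sum_{k\in\mathcal G}v_k(y_k-f)\le\Gamma_{\mathcal G}/\zeta\qquad\text{for all }y\in\mathcal P_{\mathcal G}.\tag{29}$$

Let $\mathcal G_0$ be a block with the smallest $\Gamma_{\mathcal G}$. Take maximizing vectors on the other blocks and round them together by Lemma 3. This gives a random set $\mathcal T'\subseteq\mathcal K\setminus\mathcal G_0$ for which $a(\mathcal T')$ is within one of its mean $f\,a(\mathcal K\setminus\mathcal G_0)$.

Apply (28) to $\mathcal G_0$ with $t=f\,a(\mathcal K)-a(\mathcal T')$, and call the resulting subset $\mathcal T''$. The set $\mathcal T=\mathcal T'\cup\mathcal T''$ is good. Also $\mathbb E\,a(\mathcal T'')\le f\,a(\mathcal G_0)$, so the inclusion probabilities of $\mathcal T''$ are dominated by a point of $\mathcal P_{\mathcal G_0}$. By (29),
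$$\mathbb E\,v(\mathcal T)-f\,v(\mathcal K)\le\Gamma_{\mathcal G_0}/\zeta-(B-1)\Gamma_{\mathcal G_0}\le0.$$
This proves the claim. Thus $\delta\le2\epsilon'/(f\,a(\mathcal K))$, which is exponentially small in $K$. Theorem 3 and (3) complete the proof. ∎

## Appendix D: Proof of Theorem 6

In Theorem 1, let $\mathcal T$ be uniform over the subsets of size $j$, with $\alpha_k=1/j$ on $\mathcal T$. Conditions (4) and (5) become
$$C\ge\frac12\log\left(1+\frac{j\sigma}K\right)+\frac j{2K}\log\frac{1+S}{1+\sigma},\qquad K^2P\ge S\,\frac{\sigma+K/j}{1+\sigma}.\tag{30}$$

*(a)* The first claim follows from (30) with $j=1$ and $\sigma=0$, and from (14) with $\tau=0$.

As $\sigma$ runs from $0$ to $S_1$, the value of $C$ in (25) moves continuously from $\frac1{2K}\log(1+KP)$ to $C^{(1)}$. So (25) has a solution, and (24) shows that $\sigma\le S$. The rate $\frac12\log(1+S)$ is achievable by (30) with $j=1$.

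For the converse, (12) implies that the average of the $\beta_k$ is at least $\beta(R)=4\sinh^2R/(K^2P)$. By convexity, (14) yields
$$KC\ge\frac12\log\left(1+(1-\tau)(e^{2R}-1)\right)-\frac K2\log(1-\tau\beta(R)).\tag{31}$$
Choose $\tau=\sigma(1+S)/(S(1+\sigma))\in[0,1]$. At $R=\frac12\log(1+S)$ we have
$$1+(1-\tau)S=\frac{1+S}{1+\sigma},\qquad\tau\beta(R)=\frac\sigma{K+\sigma},$$
so (31) holds with equality by (25). The right side of (31) is strictly increasing in $R$, and hence no larger rate is achievable.

*(b)* The first claim is Corollary 2 with $S=S_j$ and $s_k=jS_j/K$. For $C\ge C^{(K)}$, we have $S^*=K^2P$, $f_k^*=1$ and $\delta=0$.

*(c)* Write $C=C^{(\nu)}$ with $j<\nu<j+1$, and put $s=e^{2C}-1$. By (24),
$$S^*=\frac{Ks}\nu,\qquad K^2P=S^*\,\frac{K(1+s)}{Ks+\nu}.$$
Choose
$$\sigma=\frac{Ks}j,\qquad S=S^*\,\frac{Ks+j}{Ks+\nu}.$$
Then $S\le\sigma$, so the first condition in (30) holds. The second holds with equality. By (3),
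$$R^*-C^\diamond\le\frac12\log\frac{Ks+\nu}{Ks+j}<\frac1{2(Ks+j)}.$$
Together with Corollary 1, $s\ge2C$ and $j\ge1$, this gives (26). ∎
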